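# How Far DocID Design Can Reduce the Error of Mask-Constrained Decoding on Random Corpora

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative retrieval (GR) model is applied to a new corpus by masking the tokens that lead to no document in it. Wu et al. (SIGIR 2025) showed that this distorts even a Bayes-optimal model when the corpus is sampled at random. Their lower bound concerns one set of document identifiers (docIDs) and one decoder, and it tends to zero as the corpus grows.

We determine how much of the error can be designed away. We allow any assignment of one docID to each document, with vocabulary size $k$ and mean length $m$, and any decoder that learns about the corpus only from the masks on its own path. The error is the expected KL divergence over whole docIDs, given that the relevant document is in the corpus. We obtain three results.

1. For every relevance distribution with entropy $H$, the error integrated over the logarithm of the corpus size is at least $G(H/\ln k-1)-o(m)$ as $k\to\infty$. Here $G=0.4562\ldots$ is an explicit constant, attained by standard docIDs under uniform relevance.
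2. Under uniform relevance, every design has error at least $(G-\varepsilon)/\ln(Mkm)$ somewhere in each range of corpus sizes spanning a factor $Mkm$, away from the extreme sizes, where $M$ depends only on $\varepsilon$. For large $k$, a staggered design stays below $(G+\varepsilon)/\ln k$ at all sizes from $k^2$ on.
3. A design tuned to one corpus size still has error $\Omega(1/\sqrt{km})$, provided the sampling is sparse and the relevance is diffuse. An example attains this rate.

## 1 Introduction

GR answers a query by generating the docID of a relevant document [2, 3]. Because validity is enforced by a mask at inference time, one model can in principle serve many corpora [4].

**The error caused by constraints.** Wu et al. [1] isolate the cost of this convenience. Their model knows the exact relevance distribution on a complete corpus $[k]^m$. It is deployed on a downstream corpus that keeps each document independently with probability $p$. A mask says whether a branch is empty, but not how much relevance remains in it. For uniform relevance and corpus size $k^r$, they derive an asymptotic lower bound of $0.05/k^{r-1}$ on the KL error of the first step.

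**Designing the error away.** That bound leaves room for several remedies. One could rearrange the docIDs, make them longer, recalibrate the model, or rely on a large corpus. Wu et al. discuss redundant docID structures and suggest post-calibration. We ask what error remains after the best docIDs and the best mask-based decoder have been chosen.

**Main findings.** The answer depends on whether the docIDs are fixed before the corpus size is known.

- **Unknown size.** The area under the curve of error against log corpus size is bounded below by the entropy of the relevance distribution. For large $k$, each token's worth of entropy, except the last, costs $G$ (Section 4.2). Under uniform relevance and for $m=k^{o(1)}$, this area can be spread evenly. The best worst-case error over large corpus sizes is then $(G+o(1))/\ln k$ (Section 4.3).
- **Known size.** If $p$ is small and relevance is diffuse, the error is still $\Omega(1/\sqrt{km})$, however large the corpus is. No better rate holds for all relevance distributions (Section 4.4).

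**Contributions.** (i) We find the optimal mask-based decoder for every design. (ii) We prove lower bounds that hold for all designs and all such decoders. (iii) We construct designs that match these bounds, including the leading constant for large vocabularies when the corpus size is unknown.

## 2 Related work

**Generative retrieval.** The closest work is Wu et al. [1]. We take from it the random corpus model, the KL criterion, and the observation that fluctuating branch masses cause the error. Look-ahead scores [5] and multiple docID trees [6] address other weaknesses of GR. Both go outside the class studied here.

**Constrained decoding.** Park et al. [7] show that masking differs from conditioning on the constraint. Ye et al. [8] construct a model and a constraint set for which the divergence is large, and reduce the bias by resampling. Alpay and Senturk [9] characterize when a masked step is exact and bound its divergence from above. Nie et al. [10] and Özgü et al. [11] estimate future validity to correct the step probabilities. Our optimal decoder is a correction of this kind, averaged over the random corpus. Zeng [12] minimizes a KL divergence over trees for a different distortion, hierarchical top-$p$ truncation. We know of no earlier lower bound for constrained decoding that holds for every identifier tree.

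**Random trees.** The non-uniformity of a random root-to-leaf walk underlies Knuth's estimator of tree size [13]. We borrow the distinction between heavy and light edges from Sleator and Tarjan [14]. We evaluate $G$ by Mellin transforms, as is usual for tries [15]. Integrating an information loss over a sampling parameter is in the spirit of area theorems in coding theory [16].

## 3 Preliminaries

**DocID designs.** The complete corpus has $n\ge2$ documents. We fix a query, whose relevance distribution $P$ is positive on every document. A *design* is a rooted tree whose leaves are the documents and whose nodes have at most $k\ge2$ children. It may be unbalanced and may depend on $P$. The *standard design* is $[k]^m$.

For a node $v$, let $n_v$ be the number of documents below it and $w_v$ their total relevance. The mean docID length is $m=\sum_{v\text{ internal}}w_v$.

**Downstream corpus.** The corpus $\mathcal C$ contains each document independently with probability $p\in(0,1)$. We call $N=np$ its size. A node is *valid* if some document below it is in $\mathcal C$. The *mask* at a node is its set of valid children.

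**Mask decoders.** A *mask decoder* walks down from the root. At each node it chooses a valid child, with probabilities that may depend arbitrarily on $P$, $p$, the design, and all masks seen on its path. This defines a distribution $Q_{\mathcal C}$ on $\mathcal C$. The *standard decoder* of [1] chooses a valid child $c$ with probability proportional to $w_c$.

**Error.** The target is $P_{\mathcal C}=P(\cdot\mid\mathcal C)$. We compare distributions over whole docIDs, which adds up the step-wise errors. A design could make the first step exact simply by prepending a dummy token.

We average over corpora conditionally on the event that a document drawn from $P$ belongs to $\mathcal C$. With $Z=P(\mathcal C)$, the best achievable error and its *area* are

$$
\mathcal E(p)=\min_Q\ \mathbb E\Big[\frac Zp\,\mathrm{KL}(P_{\mathcal C}\,\|\,Q_{\mathcal C})\Big],
\qquad
\mathcal A=\int_0^1\mathcal E(p)\,\frac{dp}{p}.
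$$

For large corpora and diffuse relevance, the factor $Z/p$ is close to 1. Lemma A.4 bounds the effect of dropping it at any given $p$.

**Notation.** Logarithms are natural. Table 1 collects the remaining symbols.

*Table 1: Glossary.*

| Symbol | Description |
|---|---|
| $H$, $S$ | entropy of $P$ and Simpson index $\sum_dP(d)^2$ |
| $\lambda_v=pn_v$ | expected number of corpus documents below $v$ |
| $\pi_v=1-(1-p)^{n_v}$ | probability that $v$ is valid |
| $x_c=w_c/w_v$ | share of a child $c$ in its parent $v$ |
| $f_v=1-\max_cx_c$ | share of the light children, that is, all but one heaviest child |
| $h=\sum_vw_vf_v$ | expected number of light edges in a docID |

## 4 Theoretical analysis

We present the results and their intuition here. Formal statements and proofs are in the appendices.

### 4.1 The best decoder divides by the probability of validity

The optimal mask decoder chooses a valid child $c$ with probability proportional to $w_c/\pi_c$ (Lemma A.1). What it cannot correct is the fluctuation of a branch's mass given that the branch is valid.

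Consider a large branch of equally relevant documents, of which $\lambda$ are expected in the corpus. Its fluctuation costs

$$
g(\lambda)=\mathbb E\ln\big(1+\mathrm{Poisson}(\lambda)\big)-\ln\frac{\lambda}{1-e^{-\lambda}}
$$

per unit of relevance. For large $\lambda$ the mass is predictable. For small $\lambda$ a valid branch almost always holds one document. In between, the cost is substantial: $g(2)\approx0.139$. Our constant is

$$
G=\int_0^\infty g(\lambda)\,\frac{d\lambda}{\lambda}=0.4562\ldots
$$

Appendix E gives a closed form.

### 4.2 Entropy forces error

As $p$ varies, every large branch passes through the costly range of $\lambda$. A design can shift the corpus size at which this happens. It cannot avoid it.

**Large vocabularies.** For every $\varepsilon>0$ and all sufficiently large $k$, every $P$ and every design satisfy

$$
\mathcal A\ \ge\ G\Big(\frac{H}{\ln k}-1\Big)-\varepsilon m. \tag{1}
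$$

For uniform relevance on $[k]^m$, the standard decoder has area $(G+o(1))(m-1)$. So the example of [1] is asymptotically the most favorable one for its entropy and length. See Theorem B.2.

**Arbitrary vocabularies and lengths.** With no asymptotics, every $P$ and every design satisfy

$$
\mathcal A\ \ge\ 10^{-3}\Big(\frac{H}{4\ln(ekm/H)}-1\Big). \tag{2}
$$

Under uniform relevance, comb-shaped designs match the leading term up to a constant factor, for every $k$ and for arbitrarily long docIDs. The area of any design is then of order $h$, up to an additive constant. See Theorem B.1.

### 4.3 The error can be spread over corpus sizes

Let relevance be uniform. The standard design concentrates its error in peaks. Applying (5) below to the nodes at depth $r$ gives $\mathcal E\ge g(2)-o(1)$ at $N=2k^r$, for every $1\le r<m$, as $k\to\infty$.

No design can keep the error small over a long range of sizes. For each $\varepsilon>0$ there is a constant $M$ such that every range $[N_0,\,MkmN_0]\subseteq[M,\,n/M]$ contains a size with

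$$
\mathcal E\ \ge\ \frac{G-\varepsilon}{\ln(Mkm)}. \tag{3}
$$

The peaks can nevertheless be flattened. We give different top-level branches different node sizes, so that their peaks fall at different values of $N$. For large $k$, this *staggered design* uses one extra token and has error at most $(G+\varepsilon)/\ln k$ for all $N\ge k^2$. The two bounds agree to leading order when $m=k^{o(1)}$. See Theorems C.1 and C.2.

### 4.4 Tuning to one corpus size leaves a square-root error

If $p$ is known in advance, a design can jump over the costly range, from a large node directly to very small children. But a node has only $k$ children, so it can hand off only a small part of its mass in this way.

Making the children larger causes collisions inside them. Making them smaller makes their total mass noisier. Balancing the two costs gives, for every $P$, design and $p$,

$$
\mathcal E(p)\ \ge\ \frac{1}{420\sqrt{km}}-\frac p{33}-\frac Sp. \tag{4}
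$$

The subtracted terms are negligible when sampling is sparse and relevance is diffuse. Under uniform relevance, $S/p=1/N$, so the bound does not decay as the corpus grows. A weighted comb has error at most $200/\sqrt{km}$, with both subtracted terms negligible. See Theorems D.1 and D.2.

## 5 Difficulty of removing the error

### 5.1 Redundancy buys little

Let $\sigma=m\ln k/H\ge1$ be the factor by which the docIDs exceed the length that entropy requires. The leading term of (2) is of order $H/\ln(k\sigma)$. When the corpus size is unknown, longer docIDs therefore help only logarithmically. When it is known, (4) requires $km=\Omega(\varepsilon^{-2})$ for error $\varepsilon$ in the sparse, diffuse regime.

### 5.2 Post-calibration needs corpus statistics

In the standard design, siblings have equal $\pi_c$. The standard decoder is thus already the optimal mask decoder, for every $P$. No retraining or calibration that uses only the query, the sampling rate and the masks can lower the error. An improvement needs further information about the corpus. For example, under uniform relevance, the number of corpus documents below each node suffices for exact decoding.

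## 6 Limitations

We assume one docID per document and independent sampling. Decoders that inspect other parts of the trie, resample, or store corpus statistics are not covered. The results concern KL error and make no claim about recall.

The matching designs are for particular relevance distributions: uniform in Sections 4.2 and 4.3, and weighted in Section 4.4. They show that the general bounds cannot be improved, but not that every $P$ attains them. The constant $G$ is sharp only as $k\to\infty$, and the constants in (2) and (4) are not optimized. We report no experiments.

## 7 Conclusion

On random corpora, the error identified by Wu et al. persists under every single-docID design and every mask decoder. Its total over corpus sizes is bounded below by entropy, with a sharp constant for large vocabularies. A design can spread this error across sizes, or reduce it to order $1/\sqrt{km}$ at one chosen size. A natural next question is how little corpus information a decoder needs to escape these bounds.

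## Appendix

## A The optimal decoder and basic estimates

Let $\phi(y)=y\ln y$ and $D(a\|b)=a\ln(a/b)-a+b$. We use three standard facts.

- If $Y\ge0$ and $Y'$ is a conditional expectation of $Y$, then $\mathbb E[\phi(Y)-\phi(Y')]=\mathbb E\,D(Y\|Y')$.
- $0\le D(a\|b)\le(a-b)^2/b$.
- $D(a\|b)\ge(a-b)^2/(2a)$ when $a\ge b$.

Let $I_v$ indicate that $v$ is valid, and let $W_v$ be the relevance of the corpus documents below $v$. Sums over $c$ range over the children of $v$ unless stated otherwise. Define

$$
A_v=\mathbb E[W_v\mid I_v]=\frac{pw_vI_v}{\pi_v},\qquad
B_v=\sum_cA_c=\mathbb E[W_v\mid\text{mask at }v],
$$

$$
J_v=\tfrac1p\,\mathbb E[\phi(W_v)-\phi(A_v)],\qquad
T_v=\tfrac1p\,\mathbb E[\phi(B_v)-\phi(A_v)].
$$

Jensen's inequality gives $0\le T_v\le J_v$ at internal nodes. At leaves, $J_v=0$. Put $z_v=-n_v\ln(1-p)$, so that $\pi_v=1-e^{-z_v}$.

A *cut* is a set of non-root nodes that meets every root-to-leaf path exactly once.

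**Lemma A.1 (Optimal decoder).** Choosing child $c$ of $v$ with probability $A_c/B_v$ is optimal. The error is $\mathcal E=\sum_{v\text{ internal}}\mathcal E_v$, where

$$
0\le\mathcal E_v=\tfrac1p\,\mathbb E\Big[\sum_c\phi(W_c)-\phi(W_v)-\sum_c\phi(A_c)+\phi(B_v)\Big]\le\sum_cJ_c.
$$

Moreover, $\mathcal E\le\sum_vT_v$. For every cut $\mathcal V$,

$$
\mathcal E\ \ge\ \sum_{c\in\mathcal V}J_c+\sum_{v\text{ above }\mathcal V}T_v-\frac Sp,
\qquad
\sum_{c\in\mathcal V}w_{\mathrm{parent}(c)}\le km. \tag{5}
$$

For every internal node $v$,

$$
T_v\le\frac{\pi_v}{w_v}\Big(\sum_c\frac{w_c^2}{e^{z_c}-1}-\frac{w_v^2}{e^{z_v}-1}\Big). \tag{6}
$$

*Proof.* Write $q_c$ for the decoder's probability of child $c$. By the chain rule,

$$
Z\,\mathrm{KL}(P_{\mathcal C}\|Q_{\mathcal C})=\sum_v\sum_cW_c\ln\frac{W_c}{W_vq_c},
$$

and each inner sum is nonnegative. The masks seen up to $v$ are determined by $I_c$ and the documents outside $c$. Hence $\mathbb E[W_c\ln q_c]=\mathbb E[A_c\ln q_c]$. Gibbs' inequality shows that $q_c=A_c/B_v$ is optimal, and substitution gives the formula for $\mathcal E_v$.

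Equivalently, $\mathcal E_v=\sum_cJ_c-J_v+T_v$, which is at most $\sum_cJ_c$. Summing over all internal nodes gives $\mathcal E=\sum_vT_v-J_{\rm root}$. Summing only over the nodes above $\mathcal V$ gives the first part of (5), with $J_{\rm root}$ in place of $S/p$.

The upper bound on $D$ yields

$$
J_v\le\frac{\mathrm{Var}\,W_v}{p^2w_v},\qquad
T_v\le\frac{\pi_v(\mathrm{Var}\,B_v-\mathrm{Var}\,A_v)}{p^2w_v}.
$$

The first inequality gives $J_{\rm root}\le S/p$. The second gives (6), because the $A_c$ are independent and $\mathrm{Var}\,A_c=p^2w_c^2/(e^{z_c}-1)$.

Finally, each internal node is the parent of at most $k$ cut nodes, which gives the second part of (5). ∎

Let $K\sim\mathrm{Binomial}(\nu,p)$, $\lambda=\nu p$, and $\bar K=\mathbb E[K\mid\mathbf 1\{K>0\}]$. For $\rho\ge0$, put $\psi_\rho(y)=\phi(y)-\phi(y+\rho)$. Define

$$
g_\nu(p)=\tfrac1\lambda\mathbb E[\phi(K)-\phi(\bar K)],\qquad
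g_\nu(p,\rho)=\tfrac1\lambda\mathbb E[\psi_\rho(K)-\psi_\rho(\bar K)].
$$

**Lemma A.2 (Cost of one branch).**

(a) $J_v\ge w_vg_{n_v}(p)$, with equality if $P$ is uniform below $v$.

(b) $0\le g_\nu(p)\le\min(\lambda,1/\lambda)$. As $\nu\to\infty$, $g_\nu(\lambda/\nu)\to g(\lambda)$ locally uniformly in $\lambda>0$, and $\int_0^1g_\nu(p)\,dp/p\to G$.

(c) $g_\nu(p,\rho)$ is nonnegative, nondecreasing in $\rho$, and at least $g_\nu(p)-1/\rho$.

(d) If $\lambda\le1$, then $g_\nu(p)\ge(\lambda-p)/33$ and $g_\nu(p,\rho)\ge\min(\rho,1)(\lambda-p)/98$.

*Proof.* (a) Given that $K$ corpus documents lie below $v$, the mean of $W_v$ is $Kw_v/n_v$. Apply Jensen's inequality. The linear terms produced by rescaling $\phi$ cancel.

(b) Direct calculation gives

$$
g_\nu(p)=\mathbb E\ln\big(1+\mathrm{Binomial}(\nu-1,p)\big)-\ln\frac{\lambda}{\Pr(K>0)}.
$$

This is at most $\lambda$, since $\Pr(K>0)\le\lambda$. The upper bound on $D$ gives $g_\nu\le\mathrm{Var}(K)/\lambda^2\le1/\lambda$. The Poisson limit, with bounded second moments, gives the local convergence. Dominated convergence gives the limit of the integral.

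(c) The second derivative $\psi_\rho''(y)=\rho/(y(y+\rho))$ is nonnegative and increases with $\rho$. Jensen's inequality gives the first two claims. For the third,

$$
g_\nu(p)-g_\nu(p,\rho)=\tfrac1\lambda\mathbb E\,D(K+\rho\,\|\,\bar K+\rho)\le\frac{\mathrm{Var}K}{\lambda\rho}\le\frac1\rho.
$$

(d) The case $\nu=1$ is trivial, so let $\nu\ge2$ and $p_i=\Pr(K=i)$. Suppose $\psi$ is convex with $\psi''\ge\kappa$ on $[1,2]$.

Merging only the values $K=1$ and $K=2$ into their conditional mean lowers $\mathbb E\psi(K)$ by at least $\frac\kappa2\,p_1p_2/(p_1+p_2)$. Merging all positive values lowers it further. We have

$$
\frac{p_2}{p_1}=\frac{\lambda-p}{2(1-p)}\le\frac12,\qquad
p_2=\frac{\lambda(\lambda-p)}2(1-p)^{\nu-2}\ge\frac{\lambda(\lambda-p)}{2e}.
$$

Thus $\frac1\lambda\mathbb E[\psi(K)-\psi(\bar K)]\ge\kappa(\lambda-p)/(6e)$. Take $\kappa=1/2$ for $\phi$, and $\kappa=\min(\rho,1)/6$ for $\psi_\rho$. ∎

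The next lemma charges the error at a node to its individual children.

**Lemma A.3 (One child at a time).** Order the children of $v$ by nondecreasing $n_c$. Then

$$
\mathcal E_v\ge\sum_cw_c\,\mathbb E\,g_{n_c}(p,\rho_c),
\qquad
\rho_c=\frac{\lambda_c}{x_c}\sum_{c'>c}\frac{x_{c'}I_{c'}}{\pi_{c'}}.
$$

*Proof.* Let $F(y)=\sum_c\phi(y_c)-\phi(\sum_cy_c)$, so that $p\,\mathcal E_v=\mathbb E[F((W_c)_c)-F((A_c)_c)]$. Replace the coordinates $A_c$ by $W_c$ one at a time, in order. Step $c$ changes the expectation by

$$
\mathbb E[\psi_R(W_c)-\psi_R(A_c)],\qquad R=\sum_{c'<c}W_{c'}+\sum_{c'>c}A_{c'}.
$$

Here $R$ is independent of $(W_c,A_c)$. Since $\psi_R''$ increases with $R$, this change can only decrease if we replace $R$ by $\sum_{c'>c}A_{c'}$. By Jensen's inequality, it decreases again if we replace $W_c$ by $aK$, where $a=w_c/n_c$ and $K$ counts the corpus documents below $c$.

Finally, $\psi_{a\rho}(ay)=a\psi_\rho(y)-a\rho\ln a$ and $\sum_{c'>c}A_{c'}=a\rho_c$. So step $c$ contributes at least $pw_c\,\mathbb E\,g_{n_c}(p,\rho_c)$. ∎

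**Lemma A.4 (Unconditioned averages).** Let $\bar{\mathcal E}(p)=\inf_Q\mathbb E\,\mathrm{KL}(P_{\mathcal C}\|Q_{\mathcal C})$, where the empty corpus contributes zero. If all docIDs have length at most $\ell$ and $\delta=\sqrt{S/p}\le1/2$, then

$$
|\mathcal E(p)-\bar{\mathcal E}(p)|\le\delta\big(\ell\ln k+\ln(1/\delta)+2\big).
$$

*Proof.* Let $U$ be the decoder that chooses uniformly among valid children. For a mask decoder $Q$, put $Q'=(1-\delta)Q+\delta U$. This is a mask decoder, since its probability of reaching a node depends only on the masks above that node.

On every corpus, the divergence of $Q'$ exceeds that of $Q$ by at most $-\ln(1-\delta)\le2\delta$. It is also at most $\ell\ln k+\ln(1/\delta)$. Since $\mathbb E|Z/p-1|\le\delta$, the two averages for $Q'$ differ by at most $\delta(\ell\ln k+\ln(1/\delta))$. Take the infimum over $Q$ in each direction. ∎

## B The area under the error curve

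**Theorem B.1 (All vocabularies and lengths).**

(i) Every $P$ and every design satisfy $\mathcal A\ge10^{-3}(h/2-1)$ and $h\ge H/(2\ln(ekm/H))$. Hence (2) holds.

(ii) If $P$ is uniform, every design satisfies $\mathcal A\le3h$.

(iii) Let $k\ge2$, $L\ge1$ and $i\ge1$ be integers, and put $b=(k-1)L+1$. The uniform distribution on $b^i$ documents has a design with $iL/2\le m\le iL$ and $\mathcal A\le12H/\ln(ekm/H)$.

*Proof.* (i) Order the children as in Lemma A.3, and put $\tau_c=\sum_{c'>c}x_{c'}$. Suppose $n_c\ge2$ and $\lambda_c\le1$. Then

$$
\min(\rho_c,1)\ge\lambda_c\sum_{c'>c}x_{c'}I_{c'}.
$$

Later siblings satisfy $\pi_{c'}\ge\pi_c\ge(1-1/e)\lambda_c$. Also $\lambda_c-p\ge\lambda_c/2$. By Lemma A.2(d),

$$
\mathbb E\,g_{n_c}(p,\rho_c)\ge(1-1/e)\,\tau_c\lambda_c^3/196.
$$

Integrating against $dp/p=d\lambda_c/\lambda_c$ over $0<\lambda_c\le1$ gives at least $10^{-3}\tau_c$. Therefore

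$$
\mathcal A\ge10^{-3}\sum_{v:\,n_v\ge2}w_v\sum_{c:\,n_c\ge2}x_c\tau_c.
$$

Over all children, $\sum_cx_c\tau_c=(1-\sum_cx_c^2)/2\ge f_v/2$. Each root-to-leaf path has exactly one edge from a node with $n_v\ge2$ to a child with $n_c=1$. Omitting those children therefore loses at most 1 in total. This proves the first inequality.

Let $H_v$ be the entropy of the shares $(x_c)$ at $v$. Then $H=\sum_vw_vH_v$ and $H_v\le f_v\ln(ek/f_v)$. Concavity, with weights $w_v/m$, gives $H\le h\ln(ekm/h)$.

Put $u=h/H$ and $\Lambda=ekm/H$, so that $u\ln(\Lambda/u)\ge1$. Since $H\le m\ln k$, we have $\Lambda\ge e^2$. The function $u\ln(\Lambda/u)$ increases on $(0,\Lambda/e)$. At $u=1/(2\ln\Lambda)$ it is below 1, because $2\ln\Lambda<\Lambda$. Hence $u\ge1/(2\ln\Lambda)$.

(ii) Suppose $P$ is uniform below $v$. Write $z=z_v$ and $\beta(y)=y/(e^y-1)$. Since $z_c=x_cz$, inequality (6) becomes

$$
T_v\le w_v\frac{\pi_v}{z}\sum_cx_c\big(\beta(x_cz)-\beta(z)\big).
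$$

The function $\beta$ is positive, decreasing and convex, with $\beta(0)=1$ and $\beta'(0)=-1/2$. The light children thus contribute at most $f_v\min(1,z/2)$ to the sum.

The heaviest child has share $x=1-f_v$ and contributes at most $f_v\,xz\,|\beta'(xz)|$. Convexity gives $y|\beta'(y)|\le\min(1,y/2)$, so this too is at most $f_v\min(1,z/2)$. Using $\pi_v\le\min(1,z)$, we obtain

$$
T_v\le w_vf_v\min(z_v,\,2/z_v). \tag{7}
$$

Since $dp/p\le dz/z$, integration gives $\mathcal A\le2\sqrt2\,h\le3h$.

(iii) A *comb* is a path of $L$ nodes. The last node has $k$ outgoing slots, and every other node has $k-1$ slots besides its successor. There are $b$ slots in all. Stack $i$ layers of combs, with the documents in the final slots.

A path takes at most one light edge in each comb, so $h\le i$. The mean depth of a slot in its comb lies between $L/2$ and $L$. Since $H=i\ln b$ and $kL\le2b$, we have $ekm/H\le2eb/\ln b\le b^4$. By (ii), $\mathcal A\le3H/\ln b\le12H/\ln(ekm/H)$. ∎

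**Theorem B.2 (Sharp constant).** For every $\varepsilon>0$ there is $k_0$ such that the following hold for all $k\ge k_0$.

(i) Every $P$ and every design satisfy (1).

(ii) For uniform relevance on $[k]^m$, the standard decoder has area at most $(G+\varepsilon)(m-1)$.

*Proof.* (i) Put $\delta=\varepsilon/3$. We will choose $\eta\in(0,1)$ and an integer $\theta\ge2$ depending only on $\delta$.

Order the children as in Lemma A.3. Call a child *small* if $x_c\le\eta$. Call it *good* if it is small, $n_c\ge\theta$, and its later small siblings have total share at least $\sqrt\eta$.

*A good child costs almost $G$.* For a good child $c$, let $Y=\sum x_{c'}I_{c'}/\pi_{c'}$, summed over its later small siblings. Then $\mu=\mathbb EY\ge\sqrt\eta$ and $\mathrm{Var}\,Y\le\eta\mu/\pi_c$.

By Chebyshev's inequality, $Y\ge\mu/2$ except with probability at most $4\sqrt\eta/\pi_c$. When $Y\ge\mu/2$, we have $\rho_c\ge\lambda_c/(2\sqrt\eta)$. Writing $\lambda=\lambda_c$ and $\nu=n_c$, Lemma A.2(c) gives

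$$
\mathbb E\,g_\nu(p,\rho_c)\ge
\Big(1-\frac{4\sqrt\eta}{1-e^{-\lambda}}\Big)_+
\Big(g_\nu(\lambda/\nu)-\frac{2\sqrt\eta}{\lambda}\Big)_+.
$$

The right side depends only on $\eta$, $\nu$ and $\lambda$. It tends to $g(\lambda)$ as $\eta\to0$ and $\nu\to\infty$. By Fatou's lemma, we can fix $\eta\le\delta^2$ and $\theta$ so that its integral against $d\lambda/\lambda$ over $(0,\nu)$ is at least $G-\delta$ for every $\nu\ge\theta$.

Let $X\le m$ be the total weight of the good children in the tree. Lemma A.3 gives $\mathcal A\ge(G-\delta)X$.

*Good children carry enough weight.* Let $\mu_v$ be the total share of the small children of $v$. Fewer than $1/\eta$ children are not small, so

$$
H_v\le\ln(2/\eta)+\mu_v\ln k.
$$

Subtrees with fewer than $\theta$ documents carry total entropy at most $\ln\theta$. Consequently,

$$
\sum_{v:\,n_v\ge\theta}w_v\mu_v\ge\frac{H-\ln\theta-m\ln(2/\eta)}{\ln k}.
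$$

At each node, the small children that lack enough later small siblings have total share at most $\sqrt\eta+\eta\le2\delta$. The children with $n_c<\theta\le n_v$ have total weight at most 1 over the whole tree.

Since $m\ge1$, it follows that $X\ge H/\ln k-1-3\delta m$ once $k$ is large in terms of $\delta$. Hence

$$
\mathcal A\ge GX-\delta m\ge G(H/\ln k-1)-(3G+1)\delta m.
$$

As $3G+1<3$, this proves (1).

(ii) Siblings have equal $\pi_c$, so the standard decoder is optimal. Lemmas A.1 and A.2(a) give $\mathcal E(p)\le\sum_{i=1}^{m-1}g_{k^i}(p)$. Integrate and apply Lemma A.2(b). ∎

**Remark B.3.** The area bounds imply a bound at some corpus size for every $P$. The decoder $U$ of Lemma A.4 has divergence at most $|\mathcal C|-1$, because each additional valid child on a path contains another corpus document. Thus $\mathcal E(p)\le np$, and the range $p<1/n$ contributes at most 1 to the area. Therefore

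$$
\sup_{p\ge1/n}\mathcal E(p)\ge\frac{\mathcal A-1}{\ln n}.
$$

## C Ranges of corpus sizes

In this appendix, $P$ is uniform.

**Theorem C.1 (Every long range contains error).** For every $\varepsilon>0$ there is a constant $M$ with the following property. For every $k\ge2$, every design, and every $N_0\ge M$ with $N_1=MkmN_0\le n/M$,

$$
\int_{N_0}^{N_1}\mathcal E(N/n)\,\frac{dN}N\ge G-\varepsilon.
$$

In particular, (3) holds at some $N\in[N_0,N_1]$.

*Proof.* By Lemma A.2(b), we can choose $\theta\ge2$ such that, for all $\nu\ge\theta^2$,

$$
\Big(1-\frac1\theta\Big)\int_{1/\theta}^{\theta}g_\nu(\lambda/\nu)\,\frac{d\lambda}\lambda-\frac1{\theta^3}\ge G-\varepsilon.
$$

Set $M=\theta^3$, $b=n/(\theta N_0)$ and $a=\theta n/N_1$. Then $\theta^2\le a<b<n$ and $a/b=1/(\theta km)$.

Cut each path at its first node with $n_c\le b$. A cut node with $n_c<a$ has $w_c\le(a/b)\,w_{\mathrm{parent}(c)}$. By the second part of (5), these nodes have total weight at most $1/\theta$.

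For every other cut node, $\lambda_c$ covers $[1/\theta,\theta]$ as $N$ runs over $[N_0,N_1]$. By (5) and Lemma A.2(a),

$$
\mathcal E(N/n)\ge\sum_{c\in\mathcal V}w_cg_{n_c}(N/n)-\frac1N.
$$

Integrate against $dN/N$. The last term costs at most $1/N_0\le1/\theta^3$. ∎

**Theorem C.2 (Staggered design).** For every $\varepsilon>0$ there is $k_0$ such that the following holds for all $k\ge k_0$ and all integers $r\ge1$. There is a design of length $r+3$, on some number $n\in[k^{r+2}/2,\,k^{r+2}]$ of documents, with

$$
\mathcal E(p)\le\frac{G+\varepsilon}{\ln k}\qquad\text{whenever }np\ge k^2.
$$

*Proof.* Fix $\delta\in(0,1/4)$. For $i=1,\dots,k$, put

$$
y_i=\delta+(1-2\delta)\frac ik,\qquad s_i=\lceil k^{y_i}\rceil.
$$

The root has $k$ children, and the $i$-th of them has $\lfloor k/s_i\rfloor$ children. Each of these is the root of a complete $k$-ary tree of depth $r$, whose bottom nodes each have $s_i$ documents as children.

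All $o(1)$ terms below are as $k\to\infty$, uniformly in $r$ and $p$. Since $s_i=o(k)$, each top-level branch has $(1-o(1))k^{r+1}$ documents, and at most $k^{r+1}$. Its weight is therefore $(1+o(1))/k$. Lemmas A.1 and A.2 give

$$
\mathcal E(p)\le\frac kN+\frac{1+o(1)}k\sum_{i=1}^k\sum_{j=0}^rg_{s_ik^j}(p).
$$

The first term accounts for the children of the root. It is at most $1/k$.

Each number $\ln(s_ik^j)$ is within $k^{-\delta}$ of $(y_i+j)\ln k$. The latter numbers are at least $(1-2\delta)(\ln k)/k$ apart. So an interval of fixed length $\Delta$ contains at most

$$
(1+o(1))\frac{k\Delta}{(1-2\delta)\ln k}
$$

of the values $\ln\lambda=\ln(ps_ik^j)$.

Partition the $\ln\lambda$ axis into such intervals. On each interval, bound $g_\nu(\lambda/\nu)$ by its supremum over that interval and over $\nu\ge k^\delta$. By Lemma A.2(b) and dominated convergence, $\Delta$ times the sum of these suprema tends to the upper Riemann sum $G_\Delta$ of $y\mapsto g(e^y)$. Thus

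$$
\mathcal E(p)\le\frac{G_\Delta+o(1)}{(1-2\delta)\ln k}.
$$

Since $G_\Delta\to G$ as $\Delta\to0$, choosing $\delta$ and $\Delta$ small finishes the proof. ∎

**Remark C.3.** Let $r\ge3$ and $r=k^{o(1)}$, and take $n$ as in Theorem C.2. Theorem C.1 then applies with $N_0=k^2$ to every design with $m=k^{o(1)}$. Among these designs, the optimal value of $\sup_{N\ge k^2}\mathcal E$ is therefore $(G+o(1))/\ln k$.

## D A single corpus size

**Theorem D.1 (Lower bound).** Inequality (4) holds for every $P$, every design and every $p\in(0,1)$.

*Proof.* If $np\le1$, then $S/p\ge1$ and there is nothing to prove. Assume $np>1$.

*Small children make their parent noisy.* We first show that, whenever $\lambda_v>1$,

$$
T_v\ge\frac1{210}\sum_{c:\,\lambda_c\le1/2}w_c\,\frac{x_c}{\lambda_c+x_c}. \tag{8}
$$

Order the children arbitrarily. Let $Y_0=A_v$, and let $Y_c=\mathbb E[B_v\mid I_v,\ (I_{c'})_{c'\le c}]$. This martingale ends at $B_v$, so

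$$
pT_v=\sum_c\mathbb E\,D(Y_c\|Y_{c-1}).
$$

Fix $c$ with $\lambda_c\le1/2$, and let $F$ be the event that an earlier sibling is valid. On $F$, the validity of $v$ is already implied. Hence $Y_{c-1}=R+pw_c$ and $Y_c=R+A_c$, where

$$
R=\sum_{c'<c}A_{c'}+p\sum_{c'>c}w_{c'}.
$$

The pair $(R,\mathbf 1_F)$ is independent of $I_c$, and $\mathbb ER\le pw_v$.

Put $a=pw_c/\pi_c$. On $F\cap\{I_c=1\}$, the increment is $a(1-\pi_c)\ge a/2$, since $\pi_c\le\lambda_c$. The lower bound on $D$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\,D(Y_c\|Y_{c-1})
\ge\frac{\pi_ca^2}8\,\mathbb E\frac{\mathbf 1_F}{R+a}
\ge\frac{\pi_ca^2\Pr(F)^2}{8(pw_v+a)}
\ge\frac{pw_c\Pr(F)^2}8\cdot\frac{x_c}{\lambda_c+x_c}.
$$

The siblings of $c$ have total $\lambda$ greater than $1/2$. So at least one is valid with probability at least $1-e^{-1/2}$. Average our bound over the chosen order and its reverse. The average of $\Pr(F)^2$ is at least $(1-e^{-1/2})^2/4>8/210$. This proves (8).

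*Balancing the two costs.* Cut each path at its first node with $\lambda_c\le1$. By (5), (8) and Lemma A.2(a, d),

$$
\mathcal E\ge\sum_{c\in\mathcal V}w_c\Big[\frac{\lambda_c}{33}+\frac{\mathbf 1\{\lambda_c\le1/2\}\,x_c}{210(\lambda_c+x_c)}\Big]-\frac p{33}-\frac Sp.
$$

The bracket is at least $\sqrt{x_c}/420$ in each of three cases.

- If $\lambda_c>1/2$, its first term is at least $1/66$.
- If $\lambda_c\le\min(x_c,1/2)$, its second term is at least $1/420$.
- Otherwise, it is at least $\lambda_c/33+x_c/(420\lambda_c)\ge\sqrt{x_c}/59$.

Finally, Jensen's inequality and (5) give

$$
\sum_{c\in\mathcal V}w_c\sqrt{x_c}\ge\Big(\sum_{c\in\mathcal V}\frac{w_c}{x_c}\Big)^{-1/2}\ge\frac1{\sqrt{km}}.\qquad∎
$$

**Theorem D.2 (Matching example).** Let $k,L\ge2$ and $r,s\ge0$ be integers with $r+s\le L$. Put $z=(kL)^{-1/2}$. There are a distribution $P$, a design and a sampling probability $p$ such that

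$$
\frac L3\le m\le2L,\qquad
p\le k^{-s}z,\qquad
\frac Sp\le8k^{-r}z,\qquad
\mathcal E(p)\le\frac{200}{\sqrt{km}}.
$$

*Proof.* A *cell* is a complete $k$-ary tree of depth $s$ with equally relevant documents. A *weighted comb* is a path $u_L,\dots,u_1$, read from the top. Each $u_j$ has $k-1$ cells as children, in addition to $u_{j-1}$ when $j\ge2$. Relative to the whole comb, each cell at $u_j$ has weight

$$
\frac{2j}{(k-1)L(L+1)},\qquad\text{so that}\qquad w_{u_j}=\frac{j(j+1)}{L(L+1)}.
$$

Place an equally weighted copy of this comb at each leaf of a complete $k$-ary tree of depth $r$. The mean depth of a cell in its comb is $(L+2)/3$, which gives the bounds on $m$.

Choose $p=1-\exp(-zk^{-s})$. Then each cell has $z_v=z$, and $zk^{-s}/2\le p\le zk^{-s}$. Also

$$
S\le\max_dP(d)\le\frac{2k^{-r-s}}{(k-1)L},
$$

which gives $S/p\le8k^{-r}z$.

We bound $\mathcal E\le\sum_vT_v$ in three parts, using $1/((k-1)Lz)\le2z$.

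*Inside the cells.* By (7), the total is at most $z(1+1/k+\cdots)\le2z$.

*Above the combs.* Inequality (6) gives $T_v\le w_v/(kz_c)$, where $c$ is any child of $v$. The value $z_c$ is $(k-1)Lz$ at a comb and grows by a factor $k$ at each higher level. The total is at most $2z$.

*Along the combs.* Use relative weights, and put $y=(k-1)z$. By (6),

$$
T_{u_j}\le\frac4{(k-1)L^2z}+\frac{w_{u_{j-1}}}{e^{(j-1)y}-1},
$$

where the second term is absent for $j=1$. The first terms sum to at most $8z$.

For the second terms, factor $e^t-1=(e^{t/2}-1)(e^{t/2}+1)$ to obtain $t^2/(e^t-1)\le8e^{-t/2}$. Their sum is therefore at most

$$
\frac2{L^2}\sum_{i\ge1}\frac{i^2}{e^{iy}-1}\le\frac{32}{L^2y^3}\le\frac{256z}k\le128z.
$$

Altogether, $\mathcal E\le140z\le200/\sqrt{km}$. ∎

Once $r$ and $s$ exceed an absolute constant, the terms subtracted in (4) are less than half of its main term for this example. Its error is then $\Theta(1/\sqrt{km})$.

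## E The value of the constant

Define the absolute Gregory coefficients $b_i$ by

$$
\frac1{-\ln(1-y)}=\frac1y-\sum_{i\ge1}b_iy^{i-1}.
$$

They satisfy $\sum_ib_i/i=\gamma$, Euler's constant, and $\sum_ib_i/i^2=0.529052\ldots$ [17]. Frullani's integral gives

$$
\mathbb E\ln\big(1+\mathrm{Poisson}(\lambda)\big)=\int_0^1\frac{1-e^{-\lambda y}}{-\ln(1-y)}\,dy.
$$

For $-1<s<0$, the Mellin transform of $1-e^{-\lambda y}$ is $-\Gamma(s)y^{-s}$. Integration by parts shows that the transform of $\ln(\lambda/(1-e^{-\lambda}))$ is $\Gamma(s)\zeta(1+s)$. Hence

$$
\int_0^\infty g(\lambda)\lambda^{s-1}d\lambda=-\Gamma(s)\Big[\zeta(1+s)-\frac1s-\sum_{i\ge1}\frac{b_i}{i-s}\Big].
$$

Now use $\zeta(1+s)=1/s+\gamma-\gamma_1s+O(s^2)$, where $\gamma_1=-0.072815\ldots$ is the first Stieltjes constant. Letting $s\uparrow0$ gives

$$
G=\gamma_1+\sum_{i\ge1}\frac{b_i}{i^2}=0.45623\ldots
$$
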